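# Limits of Boundary Stabilization of an Unstable Heat Equation: Every Multiplicity Is Dense among Domains with a Stable Double Normal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Lang and Liu stabilize $w_t=\Delta w+\mu w$ on a bounded $C^2$ domain in $\mathbb R^n$, $n\ge2$, through one scalar boundary input, assuming that the Laplacian has simple eigenvalues. We examine this assumption on domains with a stable double normal, that is, an interior chord perpendicular to the boundary at both ends whose end curvatures satisfy a stability condition. Such domains form a $C^2$-open set. We prove that, for every $m$, the domains with an eigenvalue of multiplicity exactly $m$ are $C^2$-dense in this set. Hence no fixed number of actuators or sensors works for all $\mu$ on any nonempty open part of it. For a generic domain in the set, one actuator works for every $\mu$, yet the cost with any fixed number of actuators exceeds an arbitrarily prescribed continuous function of $\mu$ along a sequence $\mu\to\infty$. The proof tunes Gaussian beams to infinite order and then moves the rest of the spectrum away from them.

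## 1. Introduction

Spectral truncation has been a standard tool for unstable parabolic equations since [16]. The number of scalar inputs needed is the largest multiplicity of an unstable eigenvalue [3]. Feng, Lang and Liu [7] combined truncation with dynamics compensation to obtain a one-input feedback and a one-output observer in a general multi-dimensional domain. They present simplicity of the spectrum as no loss of generality. Later designs [11, 13] allow multiple eigenvalues by using more channels. We ask whether some fixed number of channels works for all $\mu$ and all domains near a given one, and whether simplicity gives any bound on the cost.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with $C^2$ boundary $\Gamma$. Let $\Gamma_1\subset\Gamma$ be relatively open and $\Gamma_0=\Gamma\setminus\overline{\Gamma_1}$. The plant is
$$
w_t=\Delta w+\mu w\ \text{ in }\Omega,\qquad w=0\ \text{ on }\Gamma_0,\qquad \partial_\nu w=u\ \text{ on }\Gamma_1. \tag{1.1}
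$$
Put $V=\{v\in H^1(\Omega):v|_{\Gamma_0}=0\}$, and let $-A$ be the operator of the form $\int|\nabla v|^2$ on $V$. The eigenvalues of $A$, repeated by multiplicity, are $\lambda_1\ge\lambda_2\ge\cdots$, with orthonormal eigenfunctions $\phi_j$.

The cost of stabilization with $r$ actuators is
$$
C_r(\mu)=\inf_{\substack{P\subset L^2(\Gamma_1)\\ \dim P\le r}}\ \sup_{\|w(0)\|_{L^2}\le1}\ \inf_u\ \|u\|_{L^2(0,\infty;L^2(\Gamma_1))}. \tag{1.2}
$$
Here $u$ ranges over the $P$-valued controls that keep $\|w(t)\|_{L^2}$ bounded, and $\inf\emptyset=\infty$. A lower bound on $C_r$ applies to every feedback with $r$ profiles, including nonlinear and dynamic ones. The controller of [7], started from rest, takes values in one line. Thus [7, Theorem 3.1] gives $C_1(\mu)<\infty$ for every $\mu>0$ when the spectrum is simple, $\Gamma_0\neq\emptyset$, and $\Gamma_1$ is nonempty and connected.

Fix a ball containing $\overline\Omega$ in its interior. A *deformation* is a $C^2$ diffeomorphism $T$ of $\mathbb R^n$ equal to the identity outside this ball. It carries $\Omega,\Gamma_0,\Gamma_1$ along. With the $C^2$ norm, the deformations form an open subset $\mathcal G$ of an affine Banach space. A property is obtained by a *$C^s$-small deformation* if it holds for some $T\Omega$ with $\|T-\mathrm{id}\|_{C^s}$ as small as we please. Finitely many such steps can be composed.

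Our results are the following.

- If $\Omega$ has a stable double normal (Definition 2.1), a $C^2$-small deformation produces an eigenvalue of any prescribed multiplicity. For $0<\gamma<1$, a $C^{1,\gamma}$-small deformation does so if $\Omega$ is convex, and a $C^{0,\gamma}$-small one does so for every $\Omega$ (Theorem 5.1).
- For any given $r$, the same deformations produce plants that, for all large $\mu$, cannot be stabilized by $r$ actuators or detected by $r$ sensors (Theorem 6.1).
- Let a positive continuous function $\Phi$ be given. For a generic domain with a stable double normal and a partition as in [7], the spectrum is simple, but $\limsup_{\mu\to\infty}C_r(\mu)/\Phi(\mu)=\infty$ for every $r$ (Theorem 6.2).

These statements concern uniformity in $\mu$. The multiple eigenvalue we construct moves to high frequency as the deformation shrinks.

Generic simplicity is due to Micheletti [14] and Uhlenbeck [17]. Known high multiplicities come from symmetry, from arithmetic, or from singular constructions such as those of Colin de Verdière [6] and, for metrics, Lohkamp [12]. Berry and Wilkinson [4] found degeneracies without symmetry numerically. Boulard [5] recently proved that uniform separation of planar Dirichlet eigenvalues fails generically in a class that includes nonsmooth domains. Quasimodes along stable rays are classical [2, 15], but they only give clusters of nearby eigenvalues. We know of no earlier result giving an open set of $C^2$ domains in which exact multiplicity, even multiplicity two, is dense.

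We use the Gaussian beams of [2, 15], the resonator criterion of [10], and Arnold's transversality idea [1] as developed in [6]. The idea of stretching the domain to control the eigenvalues near a quasimode comes from Hassell [8]. The new steps are a tuning of $m$ beams to infinite order and a deformation that holds them fixed while moving all nearby eigenvalues.

Section 2 prepares the geometry and Section 3 designs the quasimodes. Section 4 builds the deformations that give exact multiplicity in Section 5. Section 6 derives the consequences for control. Conclusions follow in Section 7, and a standard genericity argument is in the Appendix.

In Sections 2–5, either $\Gamma_0$ or $\Gamma_1$ may be empty. We write $d=n-1$ and $x=(x',z)\in\mathbb R^d\times\mathbb R$. The real Schwartz space on $\mathbb R^d$ is $\mathcal S$, and $h_q$, $q\in\mathbb N_0^d$, are the normalized Hermite functions. We fix a smooth function $\chi$ on $\mathbb R^d$, equal to $1$ on the unit ball and supported in the ball of radius $2$.

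## 2. Preliminaries on double normals

A *double normal* is a segment whose interior lies in $\Omega$ and which meets $\Gamma$ perpendicularly at both ends. Choose coordinates in which it is $\{0\}\times[0,\ell]$. In a thin, slightly longer cylinder around it,
$$
\Omega=\{g_-(x')<z<\ell-g_+(x')\},\qquad g_\pm(0)=0,\quad\nabla g_\pm(0)=0 .
$$
We call the two boundary pieces the *mirrors* $\Sigma_\pm$, and put $K_\pm=D^2g_\pm(0)$ and $G_\pm=I-\ell K_\pm$.

**Definition 2.1.** The double normal is *stable* if its endpoints lie in $\Gamma_0\cup\Gamma_1$ and $G_+G_-$ has $d$ distinct eigenvalues in $(0,1)$.

In the plane, the eigenvalue condition reads $0<(1-\ell K_-)(1-\ell K_+)<1$.

**Lemma 2.1.** *Let $0<\gamma<1$.*

1. *The set $\mathcal U$ of $T\in\mathcal G$ for which $T\Omega$ has a stable double normal is open.*
2. *If $\Omega$ has a double normal, in particular if it is convex, a stable one is obtained by a $C^{1,\gamma}$-small deformation.*
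3. *For every $\Omega$, a stable double normal is obtained by a $C^{0,\gamma}$-small deformation.*

*Proof.* (1) The endpoints form a critical point of the distance between the mirrors, with Hessian
$$\ell^{-1}\begin{pmatrix}G_-&-I\\-I&G_+\end{pmatrix}.$$
This matrix is invertible because $G_+G_--I$ is. The critical point therefore persists under $C^2$ perturbations, and $\ell,K_\pm$ vary continuously. The chord stays inside the domain, by transversality at its ends and compactness in between. The remaining conditions are open.

(2) Given symmetric matrices $K'_\pm$, add to $g_\pm$ the functions
$$
\chi(x'/r)\left(\tfrac12x'\cdot K'_\pm x'-g_\pm(x')\right). \tag{2.1}
$$
This change is realized by a vertical displacement multiplied by a fixed cutoff in $z$. As $r\to0$, the $C^1$ norm of (2.1) is $O(r)$ and its $C^2$ norm is at most $C|K'_\pm-K_\pm|+o(1)$. In particular it is $C^{1,\gamma}$-small.

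First take $K'_\pm=0$. All nearby parallel chords are then double normals. Since $\overline{\Gamma_1}\setminus\Gamma_1$ is closed and nowhere dense in $\Gamma$, one of them has both ends in $\Gamma_0\cup\Gamma_1$. Apply (2.1) to this chord, making $G_+=G_-$ diagonal with distinct entries in $(0,1)$. For a convex domain, a diameter is a double normal.

(3) Flatten a small boundary piece by (2.1). Fix a compactly supported diffeomorphism that pushes out of a half-space a finger with a cylindrical part. A diameter of a cross-section of this part is a double normal. A copy of the diffeomorphism at scale $r$ has bounded gradient and displacement $O(r)$, so it is $C^{0,\gamma}$-small. Now use (2). ∎

Balls lie in the $C^2$ closure of the domains with a stable double normal. So does any ellipsoid having a shortest axis with ends in $\Gamma_0\cup\Gamma_1$. Indeed, $G_+=G_-$ is then diagonal with entries in $[-1,1)$, and (2.1) applies with $K'_\pm$ close to $K_\pm$.

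From now on we fix $m\ge1$ and rescale so that $\ell=1$.

**Lemma 2.2.** *Suppose that $\Omega$ has a stable double normal. After a $C^2$-small deformation, $g_\pm=\frac12x'\cdot K_\pm x'$ near $0$, and there are invertible real matrices $R_\pm$ such that*
$$
\tfrac12X_-\cdot G_-X_--X_-\cdot X_++\tfrac12X_+\cdot G_+X_+
=\sum_{j=1}^d\frac{(\xi_j^2+\eta_j^2)\cos\theta_j-2\xi_j\eta_j}{2\sin\theta_j} \tag{2.2}
$$
*for $X_-=R_-\xi$ and $X_+=R_+\eta$. Here $\theta_j=\pi p_j/Q_j$, the $Q_j>4m$ are distinct primes, and the $p_j$ are integers with $0<p_j<Q_j$.*

*Proof.* The eigenvectors of $G_+G_-$ are orthogonal for both $G_-$ and $G_+^{-1}$. Suitably normalized, they are the columns of a matrix $R$ with
$$R^\top G_-R=R^{-1}G_+R^{-\top}=\operatorname{diag}(\cos\theta_j),\qquad 0<\theta_j<\pi .$$
Keep $R$ fixed and approximate the $\theta_j$ by numbers of the required form. This changes $K_\pm$ arbitrarily little, and (2.1) realizes the change. Finally take $R_-=RD$ and $R_+=R^{-\top}D$, where $D=\operatorname{diag}(\sin\theta_j)^{-1/2}$. ∎

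We shrink the cylinder so that each mirror is an exact paraboloid contained in $\Gamma_0$ or in $\Gamma_1$. Define orthonormal bases of $L^2(\mathbb R^d)$ by
$$e_q^\pm(X)=|\det R_\pm|^{-1/2}h_q(R_\pm^{-1}X).$$
A real function belongs to $\mathcal S$ exactly when its coefficients in either basis decrease rapidly.

The function $q\mapsto\sin(\theta\cdot q)$ takes finitely many values, and it vanishes exactly on
$$\mathcal R=\{q:\ Q_j\mid q_j\text{ for all }j\}.$$
Let $\Pi$ be the orthogonal projection onto the closed span of $\{e_q^+:q\in\mathcal R\}$. For $1\le a\le m$, put $q^a=(2^aQ_1,0,\dots,0)$ and $e_a^\pm=e_{q^a}^\pm$.

**Lemma 2.3.**

1. *There is a real polynomial $W_0$ of degree $4m$ such that, for $q\in\mathcal R$,*
$$\Pi(W_0e_q^+)=\omega(q)e_q^+,\qquad \omega(q)=\prod_{a=1}^m(q_1-2^aQ_1)^2+q_2+\dots+q_d .$$
2. *There are subspaces $\mathcal T_\pm\subset C_c^\infty(\mathbb R^d;\mathbb R)$ on which $\sigma\mapsto\left(\int\sigma e_a^\pm e_b^\pm\right)_{a,b}$ is an isomorphism onto the symmetric $m\times m$ matrices.*

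*Proof.* In one variable, the Hermite recurrence shows that $\int\xi^{2s}h_q^2$ is a polynomial in $q$ of degree exactly $s$. Hence some polynomial of degree $4m$ in $R_+^{-1}X$ has diagonal matrix elements $\omega(q)$. By the same recurrence, it does not couple indices that differ by more than $4m$ in some coordinate. Since $Q_j>4m$, (1) follows.

For either sign, the products $e_a^\pm e_b^\pm$, $a\le b$, are a common Gaussian times polynomials of the distinct degrees $(2^a+2^b)Q_1$. They are therefore linearly independent, which gives (2). ∎

## 3. Quasimode design

We now reshape the upper mirror so that $m$ beams share one frequency to infinite order.

Let $\kappa_\pm=1$ if $\Sigma_\pm\subset\Gamma_0$, and $\kappa_\pm=\mathrm i$ otherwise. The frequency $k$ tends to infinity along the arithmetic progression
$$
\kappa_+e^{\mathrm ik}=\kappa_-e^{\mathrm i(\theta_1+\dots+\theta_d)/2}. \tag{3.1}
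$$
Put $\varepsilon=k^{-1/2}$, $X=x'/\varepsilon$ and $\delta=1/(8m)$. A family in a Fréchet space is *regular* if it has an asymptotic expansion in nonnegative integer powers of $\varepsilon$. By Borel's lemma, every formal series is the expansion of such a family.

Take a regular family $W_\varepsilon\sim W_0+\sum_{j\ge1}\varepsilon^jW_j$ in $W_0+\mathcal T_+$, with the $W_j$ to be chosen. Let $\Omega_k$ be obtained by adding $\varepsilon^3W_\varepsilon(X)\chi(\varepsilon^\delta X/2)$ to $g_+$. The $C^2$ norm of this change is
$$O(\varepsilon^{1-4m\delta})=O(\varepsilon^{1/2}). \tag{3.2}$$
Give the space $V$ of $\Omega_k$ the following inner product, with norm $\|\cdot\|$, and define a self-adjoint operator $M_0$ on it:
$$
(v,v')=\int_{\Omega_k}\left(k^{-2}\nabla v\cdot\nabla v'+vv'\right),\qquad
(M_0v,v')=\int_{\Omega_k}\left(k^{-2}\nabla v\cdot\nabla v'-vv'\right).
$$

For an amplitude $U\in\mathcal X:=C^\infty([-1,2];\mathcal S+\mathrm i\mathcal S)$, define the beam
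$$[U]=\varepsilon^{-d/2}\chi(\varepsilon^\delta X)\operatorname{Re}\left(e^{\mathrm ikz}U(X,z)\right)$$
between the mirrors, and extend it by zero to $\Omega_k$. On its support the mirrors are $z=z_-=\varepsilon^2H_-$ and $z=z_+=1+\varepsilon^2H_+$, where
$$H_-=\tfrac12X\cdot K_-X,\qquad H_+=-\tfrac12X\cdot K_+X-\varepsilon W_\varepsilon .$$
Derivatives falling on the cutoff contribute $O(k^{-\infty})$. Up to such errors,
$$(\Delta+k^2)[U]=k[\mathcal PU],\qquad \mathcal P=2\mathrm i\partial_z+\Delta_X+\varepsilon^2\partial_z^2 .$$
The boundary conditions become $\mathcal B_\pm U=0$, where, evaluated at $z=z_\pm$,
$$
\mathcal B_\pm U=\begin{cases}\operatorname{Re}(e^{\mathrm ikz}U),&\Sigma_\pm\subset\Gamma_0,\\[1mm]
\operatorname{Re}\left(e^{\mathrm ikz}\{\mathrm iU+\varepsilon^2(\partial_zU-\nabla H_\pm\cdot\nabla_XU)\}\right),&\Sigma_\pm\subset\Gamma_1 .\end{cases}
$$

Taylor expansion turns $\mathcal L=(\mathcal P,\mathcal B_-,\mathcal B_+)$ into a formal series $\sum\varepsilon^j\mathcal L_j$ of real-linear maps from $\mathcal X$ to $\mathcal Y:=\mathcal X\times\mathcal S\times\mathcal S$. Put
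$$\beta_-U=\kappa_-e^{\mathrm iX\cdot K_-X/2}U(\cdot,0),\qquad \beta_+U=\kappa_+e^{\mathrm ik}e^{-\mathrm iX\cdot K_+X/2}U(\cdot,1).$$
By (3.1), these maps do not depend on $k$. Then
$$
\mathcal L_0U=\big((2\mathrm i\partial_z+\Delta_X)U,\ \operatorname{Re}\beta_-U,\ \operatorname{Re}\beta_+U\big),\qquad
\mathcal L_1U=(0,0,W_0\operatorname{Im}\beta_+U).
$$
For $j\ge2$, the map $\mathcal L_j$ depends only on $W_0,\dots,W_{j-1}$, and $W_{j-1}$ enters only through the term $(0,0,W_{j-1}\operatorname{Im}\beta_+U)$.

**Lemma 3.1.** *There are $U^1,\dots,U^m\in\ker\mathcal L_0$ with $\beta_\pm U^a=\mathrm ie_a^\pm$, and a real-linear map $c:\mathcal Y\to\mathbb R^m$, such that:*

1. *$c_b(0,0,g)=\int ge_b^+$ and $c_b(U^a,0,0)=-\frac12\delta_{ab}$;*
2. *$\mathcal L_1U^a\in\operatorname{Ran}\mathcal L_0$;*
3. *if $c(F)=0$, then $F=\mathcal L_1U'+\mathcal L_0U''$ for some $U'\in\ker\mathcal L_0$ and $U''\in\mathcal X$.*

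*Proof.* The propagator of $(2\mathrm i\partial_z+\Delta_X)U=0$ from $z=0$ to $z=1$ has kernel $(2\pi\mathrm i)^{-d/2}e^{\mathrm i|X_+-X_-|^2/2}$. Including the quadratic factors in $\beta_\pm$ turns its phase into (2.2). For $0<\theta<\pi$, Mehler's formula states that the kernel
$$(2\pi\mathrm i\sin\theta)^{-1/2}\exp\left(\mathrm i\,\frac{(\xi^2+\eta^2)\cos\theta-2\xi\eta}{2\sin\theta}\right)$$
maps the one-variable function $h_q$ to $e^{-\mathrm i\theta(q+1/2)}h_q$. By unitarity and (3.1), homogeneous solutions therefore satisfy
$$
\beta_-U=\sum_qa_qe_q^-\quad\Longrightarrow\quad\beta_+U=\sum_qa_qe^{-\mathrm i\theta\cdot q}e_q^+ . \tag{3.3}
$$
In particular, each $g\in\Pi\mathcal S$ determines $Jg\in\ker\mathcal L_0$ with $\beta_+Jg=\mathrm ig$. Put $U^a=Je_a^+$. Since $\theta\cdot q^a\in2\pi\mathbb Z$, we also have $\beta_-U^a=\mathrm ie_a^-$.

Given $F=(f,b_-,b_+)$, let $U_F$ solve $(2\mathrm i\partial_z+\Delta_X)U_F=f$ with $\beta_-U_F=b_-$. Set
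$$\mathcal NF=\Pi(b_+-\operatorname{Re}\beta_+U_F),\qquad c_b(F)=\int(\mathcal NF)e_b^+ .$$
Add to $U_F$ the homogeneous solution with $\beta_-U=\mathrm i\sum a_qe_q^-$, where the $a_q$ are real. This preserves the first two equations and changes $\operatorname{Re}\beta_+U_F$ by $\sum a_q\sin(\theta\cdot q)e_q^+$. The nonzero sines are bounded away from zero. Hence $\mathcal NF=0$ implies $F\in\operatorname{Ran}\mathcal L_0$.

Next, $\mathcal N\mathcal L_1Je_q^+=\omega(q)e_q^+$ for $q\in\mathcal R$. The integer $\omega(q)$ vanishes exactly at $q^1,\dots,q^m$. This proves (2). If $c(F)=0$, division by $\omega$ gives $g\in\Pi\mathcal S$ with $\mathcal N(F-\mathcal L_1Jg)=0$, which proves (3).

Finally, $U_F=0$ for $F=(0,0,g)$, and $U_F=zU^a/(2\mathrm i)$ for $F=(U^a,0,0)$. This gives (1). ∎

Call a regular family $F=(f,b_-,b_+)$ in $\mathcal Y$ *admissible* if $b_\pm=0$ whenever $\Sigma_\pm\subset\Gamma_0$. It defines a functional on $V$:
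$$
\ell_F(v)=\int_{\Omega_k}[f]\,v+\varepsilon^{-d/2}\int\chi(\varepsilon^\delta X)\left(b_-\,v|_{\Sigma_-}-b_+\,v|_{\Sigma_+}\right)dx' .
$$
A family of smooth functions is *negligible* if it is supported between the mirrors in $|X|\le2\varepsilon^{-\delta}$ and is $O(k^{-\infty})$ with all derivatives.

**Lemma 3.2.** *One can choose $W_\varepsilon$, regular amplitudes $U^a_\varepsilon=U^a+O(\varepsilon)$, and functions $\varphi^a$ differing negligibly from $[U^a_\varepsilon]$, so that the following hold with $E=\operatorname{span}\{\varphi^1,\dots,\varphi^m\}$.*

1. *The $\varphi^a$ satisfy the boundary conditions exactly, $(\Delta+k^2)\varphi^a$ is negligible, and $(\varphi^a,\varphi^b)\to\delta_{ab}$.*
2. *For each admissible $F$, there are $\psi\in V$ with $\|\psi\|=O(k^{3/2})$ and $e\in E$ such that*
$$\ell_F(v)=(M_0\psi+e,v)+O(k^{-\infty})\|v\|,\qquad v\in V. \tag{3.4}$$

*Proof.* (1) We first solve the formal equations
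$$
\mathcal LU^a_\varepsilon-\sum_b\Lambda_{ab}\,(U^b_\varepsilon,0,0)=0, \tag{3.5}
$$
allowing a real antisymmetric matrix series $\Lambda=O(\varepsilon^2)$. By Lemma 3.1(2), a correction of $U^a$ of order $\varepsilon$ makes the left side $O(\varepsilon^2)$.

Suppose the left side is $\varepsilon^jF^a+O(\varepsilon^{j+1})$ with $j\ge2$. Add $\varepsilon^{j-1}W_{j-1}$ to $W_\varepsilon$ and $\varepsilon^j\Lambda^{(j)}$ to $\Lambda$. This changes $c_b(F^a)$ by
$$\int W_{j-1}e_a^+e_b^++\tfrac12\Lambda^{(j)}_{ab}.$$
The first term is an arbitrary symmetric matrix by Lemma 2.3(2), and the second is an arbitrary antisymmetric one. We can thus arrange that $c(F^a)=0$ for every $a$. Write $F^a=\mathcal L_1U'+\mathcal L_0U''$ as in Lemma 3.1(3), and subtract $\varepsilon^{j-1}U'+\varepsilon^jU''$ from $U^a_\varepsilon$. The left side becomes $O(\varepsilon^{j+1})$, so (3.5) follows by induction.

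Sum the series by Borel's lemma. The beam $[U_\varepsilon^a]$ then has negligible boundary residuals $b(x')$. On a Dirichlet mirror, subtract $b(x')$ times a cutoff in $z$. On a Neumann mirror, take $b$ to be the residual of $\partial_z-\nabla_{x'}z_\pm\cdot\nabla_{x'}$, and subtract $b(x')(z-z_\pm)/(1+|\nabla_{x'}z_\pm|^2)$ times a cutoff. The resulting functions $\varphi^a$ lie in the domain of $A$, and up to negligible terms
$$(\Delta+k^2)\varphi^a=k\sum_b\Lambda_{ab}\varphi^b .$$

The $U^a(\cdot,z)$ are orthonormal for each $z$. Averaging the oscillation gives $(\varphi^a,\varphi^b)\to\delta_{ab}$, and the $L^2$ Gram matrix $G$ of the $\varphi^a$ tends to $\frac12I$. Symmetry of $A$ and antisymmetry of $\Lambda$ give $\Lambda G+G\Lambda=O(k^{-\infty})$. Hence $\Lambda=O(k^{-\infty})$.

(2) We solve formally
$$\mathcal LU_\varepsilon=\varepsilon\Big(F-\sum_as_a\,(U^a_\varepsilon,0,0)\Big)$$
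for $U_\varepsilon$ and real series $s_a$. At order $\varepsilon^{j+1}$, Lemma 3.1(1) lets us choose the $j$-th coefficients of the $s_a$ so that $c$ vanishes on the residual. Lemma 3.1(3) then removes the residual by a correction $\varepsilon^jU'+\varepsilon^{j+1}U''$.

Sum the series and correct the Dirichlet residuals of $[U_\varepsilon]$ as above. This gives $\psi_0\in V$ with $\|\psi_0\|=O(1)$. By Green's formula,
$$(M_0\psi_0,v)=-k^{-1}\varepsilon\Big(\ell_F(v)-\sum_as_a\int\varphi^av\Big)+O(k^{-\infty})\|v\| .$$
Moreover, $2\int\varphi^av=(\varphi^a-M_0\varphi^a,v)$, and $M_0\varphi^a=O(k^{-\infty})$ by (1). Thus (3.4) holds with $\psi=-k^{3/2}\psi_0$. ∎

## 4. Preliminaries on domain deformation

We need two kinds of vector fields. The first acts arbitrarily on $E$. The second leaves $E$ at rest and moves all other approximate solutions in one direction.

For a smooth field $\Theta$ with small gradient, pull the Helmholtz form of $(\mathrm{id}+\Theta)\Omega_k$ back to $V$:
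$$(M_\Theta v,v')=\int_{\Omega_k}\left(k^{-2}(I+D\Theta)^{-\top}\nabla v\cdot(I+D\Theta)^{-\top}\nabla v'-vv'\right)\det(I+D\Theta).$$
Then $\dim\ker M_\Theta$ is the multiplicity of $-k^2$ on the deformed domain. Uniformly in $k$,
$$M_\Theta=M_0+M'_\Theta+O(\|D\Theta\|_\infty^2),\qquad\|M'_\Theta\|\le C\|D\Theta\|_\infty, \tag{4.1}$$
where $M'_\Theta$ is defined for every smooth field by
$$
(M'_\Theta v,v')=\int_{\Omega_k}\operatorname{div}\Theta\,\left(k^{-2}\nabla v\cdot\nabla v'-vv'\right)-k^{-2}\nabla v\cdot(D\Theta+D\Theta^\top)\nabla v' . \tag{4.2}
$$

Fix a smooth function $\rho(z)$, equal to $1$ near $0$ and supported in a small interval around $0$. For $\sigma\in\mathcal T_-$, put
$$Y_\sigma(x)=(0,\ \sigma(X)\rho(z)).$$
Then $\|DY_\sigma\|_\infty\le Ck^{1/2}|\sigma|$ and $\|Y_\sigma\|_{C^2}\le Ck|\sigma|$, where $|\cdot|$ is a fixed norm on $\mathcal T_-$.

**Lemma 4.1.** *For large $k$, the map $\mathcal I(\sigma)=\big((M'_{Y_\sigma}\varphi^a,\varphi^b)\big)_{a,b}$ is an isomorphism from $\mathcal T_-$ onto the symmetric matrices, with uniformly bounded inverse.*

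*Proof.* With $Y=Y_\sigma$, $v=\varphi^a$ and $v'=\varphi^b$, apply the divergence theorem to
$$Y(\nabla v\cdot\nabla v'-k^2vv')-(Y\cdot\nabla v)\nabla v'-(Y\cdot\nabla v')\nabla v .$$
Up to $O(k^{-\infty})$, it follows that $(M'_Yv,v')$ equals
$$
-k^{-2}\int_{\Sigma_-}(Y\cdot\nu)\,\partial_\nu v\,\partial_\nu v'
\qquad\text{or}\qquad
\int_{\Sigma_-}(Y\cdot\nu)\left(k^{-2}\nabla v\cdot\nabla v'-vv'\right) \tag{4.3}
$$
in the Dirichlet and Neumann cases, respectively. Here $(Y\cdot\nu)\,dS=-\sigma\,dx'$.

In the Dirichlet case, $\varepsilon^{d/2}k^{-1}\partial_z\varphi^a\to-e_a^-$ on the mirror, as Schwartz functions of $X$. In the Neumann case, $\varepsilon^{d/2}\varphi^a\to e_a^-$, and the gradient is tangential with norm $O(k^{1/2})$ in $L^2(\Sigma_-)$. In both cases $\mathcal I(\sigma)_{ab}\to\int\sigma e_a^-e_b^-$, and Lemma 2.3(2) applies. ∎

Choose $R$ so that all functions in $\mathcal T_-$ are supported in $|X|<R$. Let $\mathcal E(v)^2$ be the integral of $k^{-2}|\nabla v|^2+v^2$ over the region between the mirrors where $|X|<R$ and $z<1/2$.

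**Lemma 4.2.** *Suppose that, along a sequence $k\to\infty$, the functions $v=v_k\in V$ satisfy*
$$\|v\|=1,\qquad v\perp E,\qquad\|M_0v\|\le k^{-2},\qquad\varepsilon\|\nabla_{x'}v\|_{L^2}=O(1).$$
*Then $\mathcal E(v)\to0$.*

*Proof.* Use the coordinates $X$ and $s=z-\varepsilon^2H_-(X)$ on $\mathcal Q=\{|X|<R+1,\ 0<s<3/4\}$, and put $\tilde v=\varepsilon^{d/2}v$. In these coordinates
$$\varepsilon\nabla_{x'}=\nabla_X-(K_-X)\,k^{-1}\partial_s .$$
Thus $\tilde v$, $k^{-1}\partial_s\tilde v$ and $\nabla_X\tilde v$ are bounded in $L^2(\mathcal Q)$.

Fix a real $g\in C_c^\infty(\{|X|<R+1\})$, and set $p(s)=\int\tilde v\,g\,dX$. We claim that $p\to0$ in $L^2(0,3/4)$.

Test $M_0v$ against $\varepsilon^{-d/2}g(X)\zeta(s)$ with $\zeta\in H^1_0(0,3/4)$. The hypotheses on $M_0v$ and $\nabla_{x'}v$ give
$$\Big|\int\left(k^{-2}p'\zeta'-p\zeta\right)ds\Big|\le Ck^{-1}\left(\|\zeta\|_{L^2}+k^{-1}\|\zeta'\|_{L^2}\right).$$
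Hence this integral equals $k^{-1}\int(k^{-1}f_1\zeta'+f_2\zeta)$, with $f_1,f_2$ bounded in $L^2$. With $\tilde p=(p'-f_1)/k$, we obtain
$$p'=k\tilde p+f_1,\qquad\tilde p\,'=-kp-f_2 .$$
The function $\alpha=e^{-\mathrm iks}(p-\mathrm i\tilde p)$ satisfies $\alpha'=e^{-\mathrm iks}(f_1+\mathrm if_2)$, so it is bounded in $H^1$. Also $p=\operatorname{Re}(e^{\mathrm iks}\alpha)$.

Let $\alpha_\infty$ be any subsequential $L^2$ limit of $\alpha$. For complex $\zeta\in C_c^\infty(0,3/4)$,
$$\int p\operatorname{Re}(e^{\mathrm iks}\zeta)\,ds\to\tfrac12\operatorname{Re}\int\alpha_\infty\bar\zeta\,ds .$$
The left side equals $\ell_{(f,0,0)}(v)$ for the regular amplitude $f=g\,e^{-\mathrm iH_-}\zeta(z-\varepsilon^2H_-)$. By (3.4) and $v\perp E$, it equals
$$(\psi,M_0v)+O(k^{-\infty})=O(k^{-1/2}).$$
Thus $\alpha_\infty=0$, which proves the claim.

Now take an orthonormal basis $g_1,g_2,\dots$ of $L^2(\{|X|<R+1\})$ consisting of test functions. Since $H^1$ embeds compactly in $L^2$, for each $\eta>0$ there is $N$ such that
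$$\|h\|_{L^2}^2\le\eta\|h\|_{H^1}^2+\sum_{i\le N}\Big|\int hg_i\Big|^2\qquad\text{for all }h\in H^1 .$$
Apply this to $\tilde v(\cdot,s)$ and integrate in $s$. The claim yields $\tilde v\to0$ in $L^2(\mathcal Q)$.

Finally, let $\chi_1(X,s)$ be a cutoff equal to $1$ on the region defining $\mathcal E$ and vanishing near the side and top of $\mathcal Q$. Its gradient in $x$ is $O(k^{1/2})$. Testing $M_0v$ against $\chi_1^2v$ gives
$$k^{-2}\|\chi_1\nabla v\|_{L^2}^2\le\|\chi_1v\|_{L^2}^2+O(k^{-1/2})\to0 .\qquad∎$$

**Lemma 4.3.** *There are a smooth field $Z$ with $\|Z\|_{C^2}=O(k)$ and a linear map $\Psi:E\to V$ with $\|\Psi\|=O(k^3)$ such that, for large $k$:*

1. *$M'_Ze=M_0\Psi e+O(k^{-\infty})\|e\|$ for $e\in E$;*
2. *$(M'_Zv,v)\ge\frac12$ whenever $\|v\|=1$, $v\perp E$ and $\|M_0v\|\le k^{-2}$.*

*Proof.* Let $Z_0(x)=-k(x',0)-x$, multiplied by a fixed cutoff equal to $1$ near $\overline\Omega$. By (4.2),
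$$
(M'_{Z_0}v,v)=\|v\|^2+2\varepsilon^2\|\nabla_{x'}v\|_{L^2}^2-d(k+1)(M_0v,v). \tag{4.4}
$$
This form is uniformly bounded on $E$. By Lemma 4.1, there is a bounded family $\sigma\in\mathcal T_-$ such that $Z=Z_0+Y_\sigma$ satisfies
$$(M'_Ze,e')=0,\qquad e,e'\in E. \tag{4.5}$$

(1) Let $\Theta$ be $Z_0$, or the field $Y_{\sigma'}$ for a fixed basis element $\sigma'$ of $\mathcal T_-$. Put $B=(\operatorname{div}\Theta)I-D\Theta-D\Theta^\top$. Integration by parts gives
$$(M'_\Theta\varphi^a,v)=-\int_{\Omega_k}\left(k^{-2}\operatorname{div}(B\nabla\varphi^a)+\varphi^a\operatorname{div}\Theta\right)v+k^{-2}\int_{\Sigma_-\cup\Sigma_+}(\nu\cdot B\nabla\varphi^a)\,v .$$
Only Neumann mirrors contribute to the last integral. Up to negligible terms, the operators $k^{-1}\partial_{x_i}$ and multiplication by the entries of $k^{-1}D\Theta$ preserve the class of beams with regular amplitude. The traces of such beams are $\varepsilon^{-d/2}$ times regular families in $\mathcal S$. The right side is therefore $k\,\ell_F(v)+O(k^{-\infty})\|v\|$ for an admissible $F$.

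By (3.4) and linearity,
$$M'_Z\varphi^a=M_0\psi^a+e^a+O(k^{-\infty}),\qquad\|\psi^a\|=O(k^{5/2}),\quad e^a\in E .$$
Pair this identity with elements of $E$. By (4.5) and $M_0|_E=O(k^{-\infty})$, we get $e^a=O(k^{-\infty})$. Put $\Psi\varphi^a=\psi^a$.

(2) Write $D(v)=\varepsilon\|\nabla_{x'}v\|_{L^2}$. In (4.2), the entries of $DY_\sigma$ of size $\varepsilon^{-1}$ multiply only the product $\nabla_{x'}v\,\partial_zv$. Consequently
$$|(M'_{Y_\sigma}v,v)|\le C\mathcal E(v)^2+C\mathcal E(v)D(v).$$
Together with (4.4), this gives
$$(M'_Zv,v)\ge1+2D(v)^2-C\mathcal E(v)^2-C\mathcal E(v)D(v)-O(k^{-1}).$$
Suppose that (2) fails along a sequence. Since $\mathcal E(v)\le1$, the numbers $D(v)$ are bounded along it. Lemma 4.2 gives $\mathcal E(v)\to0$, so the right side is at least $1-o(1)$. This is a contradiction. ∎

## 5. Exact multiplicity

Accurate quasimodes and full control of their interaction do not by themselves produce a multiple eigenvalue. A three-dimensional example shows the difficulty.

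**Example 5.1.** Fix $\eta\ne0$, however small, and consider
$$\begin{pmatrix}s_1&s_3&\eta\\ s_3&s_2&0\\ \eta&0&2s_2-s_1\end{pmatrix},\qquad s\in\mathbb R^3 .$$
The upper block is an arbitrary symmetric matrix, and its coupling to the third coordinate is tiny. Yet no matrix in this family has a multiple eigenvalue.

Indeed, the family is invariant under adding multiples of the identity, so it would otherwise contain a matrix $\pm\xi\xi^\top$. Then $\xi_1\xi_3\ne0$ and $\xi_2=0$, so $s_2=0$. This gives $-s_1^2=\xi_1^2\xi_3^2>0$, which is impossible.

The obstacle is an extra eigenvalue that follows the ones being tuned. The field $Z$ removes it.

**Theorem 5.1.** *Let $n\ge2$, $m\ge1$ and $0<\gamma<1$. Let $\Omega\subset\mathbb R^n$ be a bounded $C^2$ domain, and let $\Gamma_1\subset\Gamma$ be any relatively open set. An eigenvalue of $A$ of multiplicity exactly $m$ is obtained*

1. *by a $C^2$-small deformation, if $\Omega$ has a stable double normal;*
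2. *by a $C^{1,\gamma}$-small deformation, if $\Omega$ has a double normal, in particular if it is convex;*
3. *by a $C^{0,\gamma}$-small deformation, in all cases.*

*Proof.* By Lemma 2.1 it suffices to prove (1). Apply Lemma 2.2 and construct $\Omega_k$, $E$ and $Z$ as above. Put
$$\tau_0=k^{-2n-6},\qquad g=\tau_0k^{-n-1},\qquad\varrho=\tau_0^{3/2}.$$

*Step 1: opening a gap.* Let $P$ be the orthogonal projection of $V$ onto $E^\perp$, and set
$$N(\tau)=P(M_0+\tau M'_Z)|_{E^\perp},\qquad0\le\tau\le\tau_0 .$$
The operator $M_0$ is diagonal in the eigenbasis of $\Omega_k$, with eigenvalues $(|\lambda_j|-k^2)/(|\lambda_j|+k^2)$. By Weyl's bound, at most $Ck^n$ of them lie below $1/2$. The constant is uniform because the $\Omega_k$ are uniformly bi-Lipschitz images of one domain.

Since $\|\tau M'_Z\|\to0$, the min–max principle shows that the spectrum of $N(\tau)$ below $1/4$ consists of at most $Ck^n$ eigenvalues. They are among the first $Ck^n$ min–max values $\nu_j(\tau)$, which are Lipschitz in $\tau$.

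Let $v$ be a unit eigenvector of $N(\tau)$ with eigenvalue in $(-g,g)$. Then
$$\|PM_0v\|\le g+Ck\tau_0,\qquad\|(I-P)M_0v\|=O(k^{-\infty}),$$
so $(M'_Zv,v)\ge\frac12$ by Lemma 4.3(2).

By Rellich's theorem [9, Chapter VII], an isolated eigenvalue of finite multiplicity of $N(\tau)$ splits into analytic branches, whose slopes are the eigenvalues of $M'_Z$ compressed to the eigenspace. Hence $\nu_j'\ge\frac12$ almost everywhere on $\{|\nu_j|<g\}$. The truncation of $\nu_j$ to $[-g,g]$ is therefore nondecreasing, and this set has measure at most $4g$.

Since $4gCk^n<\tau_0$ for large $k$, we can fix $\tau\in[0,\tau_0]$ with
$$\|N(\tau)^{-1}\|\le1/g. \tag{5.1}$$

*Step 2: the final correction.* For $\sigma\in\mathcal T_-$ with $|\sigma|\le\varrho$, put $M(\sigma)=M_{\tau Z+Y_\sigma}$. By (4.1),
$$M(\sigma)=M_0+\tau M'_Z+M'_{Y_\sigma}+O(k^2\tau_0^2).$$
Let $\tilde\varphi^a=\varphi^a-\tau\Psi\varphi^a$. These vectors span a complement of $E^\perp$, because $\tau\|\Psi\|\to0$. Lemma 4.3(1) cancels the term of first order in $\tau$, leaving
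$$M(\sigma)\tilde\varphi^a=M'_{Y_\sigma}\varphi^a+O(k^4\tau_0^2).$$

In the decomposition $V=\operatorname{span}\{\tilde\varphi^a\}\oplus E^\perp$, the form of $M(\sigma)$ has the following blocks.

- The first diagonal block is $\mathcal I(\sigma)+O(k^4\tau_0^2)$.
- The off-diagonal blocks are $O(k^{1/2}\varrho)$.
- The second diagonal block is $N(\tau)+O(k^{1/2}\varrho)$. By (5.1) and $k^{1/2}\varrho=o(g)$, it has an inverse of norm at most $2/g$.

The Schur complement is thus a symmetric $m\times m$ matrix, continuous in $\sigma$, of the form
$$\mathcal F(\sigma)=\mathcal I(\sigma)+O\left(k^4\tau_0^2+k\varrho^2/g\right)=\mathcal I(\sigma)+O(\varrho/k).$$
By Lemma 4.1, the map $\sigma\mapsto\sigma-\mathcal I^{-1}\mathcal F(\sigma)$ sends the ball $|\sigma|\le\varrho$ into itself for large $k$. Brouwer's theorem gives $\sigma$ with $\mathcal F(\sigma)=0$. Then
$$\dim\ker M(\sigma)=\dim\ker\mathcal F(\sigma)=m .$$

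So $-k^2$ has multiplicity exactly $m$ on $(\mathrm{id}+\tau Z+Y_\sigma)\Omega_k$. The deformation is $C^2$-small by (3.2) and $\|\tau Z+Y_\sigma\|_{C^2}=O(k\tau_0)$. ∎

## 6. Limits of stabilization and observation

We return to the setting of [7], where $\Gamma_0\neq\emptyset$ and $\Gamma_1$ is nonempty and connected. Deformations preserve these conditions. The modes $w_j=\int_\Omega w\phi_j$ of (1.1) satisfy
$$\dot w_j=(\lambda_j+\mu)w_j+\int_{\Gamma_1}u\phi_j . \tag{6.1}$$

**Theorem 6.1.** *Let $r\ge1$. In each of the three cases of Theorem 5.1, a deformation that is small in the corresponding norm gives a domain with the following properties for all sufficiently large $\mu$.*

1. *No $r$ boundary profiles stabilize (1.1), and $C_r(\mu)=\infty$.*
2. *For any $q_1,\dots,q_r\in L^2(\Gamma_1)$, some exponentially growing uncontrolled solution satisfies $\int_{\Gamma_1}q_iw\equiv0$ for all $i$.*

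*Proof.* Produce an eigenvalue $\lambda$ of multiplicity $r+1$, and let $\mu>-\lambda$. Given $r$ functions on $\Gamma_1$, some eigenfunction $\phi$ for $\lambda$ has trace orthogonal to all of them. If they are the actuator profiles, (6.1) shows that
$$\int_\Omega w(t)\phi=e^{(\lambda+\mu)t}\int_\Omega w(0)\phi$$
for every control. If they are the sensor profiles, take the solution $e^{(\lambda+\mu)t}\phi$. ∎

The obstruction persists in quantitative form when the eigenvalues are distinct.

**Lemma 6.1.** *There is $c>0$, depending only on $\Omega$, such that for $j>r$ and $\mu=1-\lambda_j$,*
$$C_r(\mu)\ge\frac{c}{\sqrt\mu\,(\lambda_{j-r}-\lambda_j)} .$$

*Proof.* Let $\dim P\le r$. Choose a unit vector $w(0)=\sum_{i=j-r}^jc_i\phi_i$ whose trace is orthogonal to $P$. Put $\eta=\lambda_{j-r}-\lambda_j$ and $a_i=\lambda_i+\mu\in[1,1+\eta]$.

If a square-integrable $P$-valued control keeps $w$ bounded, (6.1) forces
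$$c_i=-\int_0^\infty e^{-a_it}\int_{\Gamma_1}u\phi_i\,dS\,dt .$$
Multiply by $c_i$, sum over $i$, and use the orthogonality to $P$:
$$1=-\int_0^\infty\int_{\Gamma_1}u\sum_ic_i\left(e^{-a_it}-e^{-t}\right)\phi_i\,dS\,dt .$$
The sum has $H^1(\Omega)$ norm at most $\sqrt\mu\,\eta\,te^{-t}$. The trace theorem and the Cauchy–Schwarz inequality give $1\le C\sqrt\mu\,\eta\,\|u\|_{L^2(0,\infty;L^2(\Gamma_1))}$. ∎

**Theorem 6.2.** *Let $\Phi:[0,\infty)\to(0,\infty)$ be continuous. Let $\mathcal U\subset\mathcal G$ be the nonempty open set of deformations for which $T\Omega$ has a stable double normal. For all $T$ in a dense $G_\delta$ subset of $\mathcal U$, the domain $T\Omega$ has the following properties.*

1. *All eigenvalues are simple, so $C_1(\mu)<\infty$ for every $\mu>0$.*
2. *For every $r\ge1$,*
$$\liminf_{j\to\infty}\Phi(|\lambda_j|)(\lambda_{j-r}-\lambda_j)=0,\qquad\limsup_{\mu\to\infty}\frac{C_r(\mu)}{\Phi(\mu)}=\infty .$$

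*Proof.* Put $\Phi_1(s)=\Phi(s)+\sqrt{1+s}\,\Phi(1+s)$. For integers $r,i\ge1$, let $\mathcal O_{r,i}$ be the set of $T\in\mathcal U$ such that
$$\Phi_1(|\lambda_j|)(\lambda_{j-r}-\lambda_j)<1/i\qquad\text{for some }j\ge r+i .$$
Each $\lambda_j$ is continuous in $T$ by the min–max principle, so $\mathcal O_{r,i}$ is open. It contains every $T\in\mathcal U$ for which $T\Omega$ has an eigenvalue of multiplicity $r+i$. Hence it is dense in $\mathcal U$ by Theorem 5.1(1).

Intersect all these sets with the set of Lemma 8.1. By Baire's theorem, the intersection is a dense $G_\delta$ subset of $\mathcal U$. On it, (1) and the first limit in (2) hold. The second limit follows from Lemma 6.1. ∎

## 7. Conclusions

Among domains with a stable double normal, the simplicity assumption of [7] holds generically but on no open set, and allowing any fixed finite multiplicity does not change this. No fixed number of actuators or sensors therefore works for all $\mu$ on a neighbourhood of such a domain. For generic domains of this class the one-input theorem of [7] applies, but its cost is not bounded by any continuous function of $\mu$ prescribed in advance.

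Without a stable double normal, we have proved density only in the weaker norms of Theorem 5.1(2) and (3). We leave open whether multiple eigenvalues are dense among all domains in the $C^2$ or $C^\infty$ topology.

## 8. Appendix

The following is the classical splitting argument of [14], written for the mixed problem.

**Lemma 8.1.** *If $\Gamma_0\neq\emptyset$, the deformations $T$ for which $T\Omega$ has simple spectrum form a dense $G_\delta$ subset of $\mathcal G$.*

*Proof.* For each $i$, simplicity of the first $i$ eigenvalues is an open condition. To prove density, it suffices to split a given multiple eigenvalue by a $C^2$-small deformation, since finitely many such splittings make the first $i$ eigenvalues simple.

Let $\Theta$ be a smooth field supported near a point of $\Gamma_0$, where the eigenfunctions are of class $H^2$. Under $\mathrm{id}+\tau\Theta$, the slopes of the eigenvalue branches at $\tau=0$ are the eigenvalues of the Hadamard form
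$$-\int_{\Gamma_0}(\Theta\cdot\nu)\,\partial_\nu\phi\,\partial_\nu\phi'$$
on the eigenspace; see [9, Chapter VII] and the computation of (4.3).

Suppose this form were scalar for every such $\Theta$. Two orthonormal eigenfunctions would then satisfy $\partial_\nu\phi\,\partial_\nu\phi'=0$ and $|\partial_\nu\phi|=|\partial_\nu\phi'|$ on an open part of $\Gamma_0$. So $\phi$ would have zero Cauchy data there. Its extension by zero across this part solves the eigenvalue equation and is therefore analytic. This forces $\phi=0$, a contradiction. Some $\Theta$ thus splits the eigenvalue, and Baire's theorem gives the result. ∎
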